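\documentclass[12pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Davg}{D_{\mathrm{avg}}}
\newcommand{\Dwc}{D_{\mathrm{wc}}}
\allowdisplaybreaks

\begin{document}

\title{Semantic Private Information Retrieval\\ at Finite Message Lengths}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study semantic private information retrieval (PIR), in which $N$ non-colluding databases replicate $K$ independent messages of lengths $L_1\geq\dots\geq L_K$ and arbitrary popularities. The known capacity formula is $\E[L]/\Delta$, where $\Delta=\sum_k L_k/N^{k-1}$, and the schemes that attain it impose divisibility conditions on the lengths. We drop these conditions. We consider single-round, zero-error schemes in which each answer is a whole number of symbols, determined by the query. First, we prove that the formula is exact if and only if $\sum_{j>k}L_j/N^{j-k}\leq\lfloor L_k/(N-1)\rfloor$ for every $k<K$. Second, we give an explicit upper bound on the capacity that is strictly smaller than the formula in all other cases and that holds for nonlinear schemes. This bound is the exact capacity for a class of length vectors that we call regular. The class contains all vectors with $K=2$, all vectors with $L_1<N$, and all vectors in which no three lengths lie strictly between the same two consecutive multiples of $N-1$. We also show that the bound is not tight for every vector. Third, we prove that the optimal worst-case download is $\lceil\Delta\rceil$ for all lengths. Our schemes are linear and work over every finite field.
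\end{abstract}

\section{Introduction}

In private information retrieval (PIR) \cite{chor}, a user fetches one of $K$ messages from $N$ replicated databases, and no single database may learn which one. For long messages of a common length, Sun and Jafar \cite{sj} showed that the best ratio of message length to download is $C_{PIR}=(1+\frac1N+\dots+\frac1{N^{K-1}})^{-1}$. Vithana, Banawan and Ulukus \cite{vbu} introduced semantic PIR, where message $k$ has its own length $L_k$ and its own popularity $p_k$. For $L_1\geq\dots\geq L_K$, they obtained the capacity
\begin{align}\label{eq:vbu}
\frac{\E[L]}{\Delta},\qquad \E[L]=\sum_{k=1}^K p_kL_k,\qquad \Delta=L_1+\frac{L_2}{N}+\dots+\frac{L_K}{N^{K-1}}.
\end{align}
With $T$ colluding databases, $N$ is replaced by $N/T$ in this formula; see Nomeir, Aytekin and Ulukus \cite{nau}.

The lengths are the input of the semantic problem, but the schemes in these works do not accept every input. The deterministic scheme of \cite{vbu} and the scheme of \cite{nau} assume that all lengths are multiples of $N^K$. The stochastic scheme of \cite{vbu} assumes multiples of $N-1$, and its download is random. Padding shows that \eqref{eq:vbu} is the correct limit for long messages. It does not tell us the optimal download for a given library.

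Finite lengths have been studied when all messages have the same length $L$. Sun and Jafar \cite{sjlen} proved that the optimal worst-case download is $\lceil L/C_{PIR}\rceil$. Tian, Sun and Chen \cite{tsc} attained $C_{PIR}$ in expectation with $L=N-1$, and proved that no uniformly decomposable code attains it with shorter messages. Minimum lengths under collusion are studied in \cite{zx} for linear codes and in \cite{dpkk} for uniformly decomposable codes. These works do not determine the optimal expected download at a length where the capacity formula is out of reach.

In this paper, we sharpen both the converse and the achievability of \eqref{eq:vbu} for non-colluding databases. As in \cite{tsc}, each answer is a whole number of symbols, determined by the query. Our results are as follows. 1) We characterize the length vectors for which \eqref{eq:vbu} is exact. 2) For all other vectors, we prove a strictly stronger converse. We match it for all regular vectors (Definition~\ref{def:reg}), which include every vector in which no three lengths lie strictly between the same two consecutive multiples of $N-1$. 3) For every vector, we show that the optimal worst-case download is $\lceil\Delta\rceil$. The correction to $\Delta$ is always less than one symbol. It therefore vanishes in rate for long messages, while for short messages it can nearly halve the capacity. For irregular vectors, we determine the optimal expected download only to within one symbol.

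Our converse follows the recursion of \cite{sj,vbu}, but it fixes the queries and rounds all conditional entropies up before averaging. Our schemes cancel interference with sums downloaded from other databases, as in \cite{sj}. They shift a random digit across the databases and skip empty sums, as in \cite{tsc} (see also \cite{stl}). There are two new constructions. The first arranges the sums on a forest whose shape is computed from the lengths. The second concentrates the leftover symbols on a random subset of the databases.

\section{Problem Formulation}\label{sec:model}

There are $N\geq2$ non-colluding databases, indexed by $\Z_N$. Each stores the independent messages $W_1,\dots,W_K$, where $K\geq 2$ and $W_k$ is uniform on $\F_s^{L_k}$. The lengths are integers with $L_1\geq\dots\geq L_K\geq1$. Entropies are in $s$-ary units, $[i,h]=\{i,\dots,h\}$, and $x^+=\max\{x,0\}$.

The user wants $W_\theta$, where $P(\theta=k)=p_k>0$. To retrieve $W_k$, it sends queries $Q_n^{[k]}$, which take values in finite sets and are jointly independent of the messages. On receiving the query $u$, database $n$ returns
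\begin{align}
A_n(u)\in\F_s^{\ell_n(u)},
\end{align}
an arbitrary deterministic function of the messages. The integer $\ell_n(u)\geq0$ depends only on $n$ and $u$. A scheme must satisfy two conditions.

\textbf{Correctness:} For every $k$,
\begin{align}
H\big(W_k \,\big|\, (Q_n^{[k]},A_n(Q_n^{[k]}))_{n\in\Z_N}\big)=0.
\end{align}

\textbf{Privacy:} For every $n$, the distribution of $Q_n^{[k]}$ does not depend on $k$.

The download is $D=\sum_n\ell_n(Q_n^{[\theta]})$. Let $\Davg$ be the infimum of $\E[D]$ over all schemes. Let $\Dwc$ be the least integer $d$ such that some scheme always has $D\leq d$. With the rate defined as in \cite{vbu}, the semantic PIR capacity at the given lengths is
\begin{align}
C=\frac{\E[L]}{\Davg}.
\end{align}

\section{Main Results and Discussions}

Divide each length by $N-1$:
\begin{align}
L_k=(N-1)q_k+r_k,\qquad 0\leq r_k\leq N-2.
\end{align}
Starting from $\Delta_{K+1}=\Phi_{K+1}=0$, define
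\begin{align}
\Delta_k&=L_k+\frac{\Delta_{k+1}}{N},\\
\Phi_k&=L_k+\frac{\Phi_{k+1}}{N}+\Big(\frac1{r_k+1}-\frac1N\Big)\big(\Phi_{k+1}-Nq_k\big)^+.\label{eq:Phi}
\end{align}
Thus $\Delta=\Delta_1$, and we write $\Phi=\Phi_1$.

\begin{definition}\label{def:reg}
An index $k$ is \emph{critical} if $\Phi_{k+1}>Nq_k$. The length vector is \emph{regular} if there is no $k\leq K-2$ such that $k$ is critical, $k+1$ is not critical, and $L_{k+2}>(N-1)q_k$.
\end{definition}

The index $K$ is never critical. An index $k$ that violates regularity satisfies
\begin{align}
(N-1)q_k<L_{k+2}\leq L_{k+1}\leq L_k<(N-1)(q_k+1).
\end{align}
Hence a vector is regular whenever no three of its entries lie strictly between the same two consecutive multiples of $N-1$.

\begin{theorem}\label{thm:avg}
In the model of Section~\ref{sec:model}, the following hold over every finite field and for all priors.
\begin{enumerate}
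\item For every length vector, $C\leq\E[L]/\Phi$.
\item For every regular length vector, $C=\E[L]/\Phi$, and a linear scheme attains this rate.
\item $C=\E[L]/\Delta$ if and only if
\begin{align}\label{eq:cond}
\frac{L_{k+1}}{N}+\frac{L_{k+2}}{N^2}+\dots+\frac{L_K}{N^{K-k}}\leq\Big\lfloor\frac{L_k}{N-1}\Big\rfloor,\qquad k=1,\dots,K-1.
\end{align}
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:wc}
In the model of Section~\ref{sec:model}, for every length vector and every finite field,
\begin{align}
\Dwc=\Big\lceil L_1+\frac{L_2}{N}+\dots+\frac{L_K}{N^{K-1}}\Big\rceil .
\end{align}
This is attained by a linear scheme in which the answer length of each database is fixed in advance.
\end{theorem}

Achievability is proved in Section~\ref{sec:ach} and the converse in Section~\ref{sec:conv}. Part 3 of Theorem~\ref{thm:avg} follows from parts 1 and 2. Indeed, \eqref{eq:cond} reads $\Delta_{k+1}\leq Nq_k$, and by backward induction it holds for all $k$ exactly when no index is critical. In that case the vector is regular and $\Phi=\Delta$. Otherwise, some correction term in \eqref{eq:Phi} is positive, and $\Phi>\Delta$.

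\begin{corollary}[Two Messages, or Many Databases]
If $K=2$, then
\begin{align}
\Davg=L_1+\frac{L_2}{N}+\Big(\frac1{r_1+1}-\frac1N\Big)(L_2-Nq_1)^+.
\end{align}
If $N>L_1$, then for every $K$,
\begin{align}\label{eq:short}
\Davg=\sum_{k=1}^K\frac{L_k}{\prod_{j<k}(L_j+1)}.
\end{align}
\end{corollary}

\begin{proof}
Every vector with $K=2$ is regular. Let $N>L_1$. An index with $L_k=N-1$ has $r_k=0$, so it is not critical by Lemma~\ref{lem:arith} below. Every other index $k<K$ has $q_k=0$ and is critical. Thus the vector is regular, and $\Phi_k=L_k+\Phi_{k+1}/(L_k+1)$ for all $k$.
\end{proof}

\begin{corollary}[Equal Lengths]\label{cor:eq}
Let all lengths equal $L=(N-1)q+r$, with $0\leq r\leq N-2$. The rate $C_{PIR}$ is attainable if and only if
\begin{align}\label{eq:semi}
L=\alpha(N-1)+\alpha'N^{K-1}\quad\text{for some integers }\alpha,\alpha'\geq0.
\end{align}
If $q<r$, then $\Davg=L+q+1-(q+1)/(r+1)^{K-1}$.
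\end{corollary}

\begin{proof}
The strongest inequality in \eqref{eq:cond} is the one for $k=1$. It reads $L-L/N^{K-1}\leq L-r$, that is, $L\geq rN^{K-1}$. Since $N^{K-1}\equiv1 \pmod{N-1}$, this is equivalent to \eqref{eq:semi}. If $q<r$, then $L>Nq$, so all indices below $K$ are critical and the vector is regular. The quantity $L+q+1-\Phi_k$ equals $q+1$ at $k=K$, and each step of \eqref{eq:Phi} divides it by $r+1$.
\end{proof}

\begin{remark}
By Corollary~\ref{cor:eq}, concatenations of the codes of \cite{tsc} and \cite{sjlen} already cover every common length at which $C_{PIR}$ can be attained. In particular, when messages and answers use the same field, the bound $L\geq N-1$ of \cite{tsc} holds without any decomposability assumption.
\end{remark}

\begin{remark}
Formula \eqref{eq:vbu} can be inexact for long messages. With $N=4$ and messages of $2^{20}$ bits, it is exact only for $K\leq11$. The discrepancy can be large for short messages. With one-symbol messages, \eqref{eq:short} gives $\Davg=2-2^{1-K}$ for every $N$, whereas $\Delta$ tends to $1$ as $N$ grows.
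\end{remark}

\begin{remark}
By Theorem~\ref{thm:wc}, the rate \eqref{eq:vbu} is attainable with a constant download exactly when $\Delta$ is an integer. For equal lengths, this requires $N^{K-1}$ to divide $L$, as shown in \cite{sjlen}. Unequal lengths need not be exponentially large: $L_k=N+(K-k)(N-1)$ gives $\Delta=NK$.
\end{remark}

For irregular vectors, the two theorems give $\Delta<\Phi\leq\Davg\leq\lceil\Delta\rceil$. The next result, proved in Section~\ref{sec:nontight}, shows that the hypothesis in part 2 of Theorem~\ref{thm:avg} cannot simply be removed.

\begin{proposition}\label{prop:nontight}
If $N=3$, all lengths equal $5$, and $K>18(s^3-1)$, then $\Davg>\Phi$.
\end{proposition}

\section{Achievability Proof}\label{sec:ach}

We add the messages in blocks, from the shortest to the longest. Scheme 1 adds a block of non-critical indices. Scheme 2 adds a run of critical indices together with the index that follows it. For each scheme, we describe the queries, compute the download, verify correctness, and give an example. We then combine the schemes and prove privacy.

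\subsection{Query Designs}

Set $L_{K+1}=0$, and for $k\in[1,K+1]$ define
\begin{align}
z_k=\Big\lceil\frac{\Phi_k}{N}\Big\rceil,\qquad \delta_k=z_k-\frac{\Phi_k}{N}\in[0,1),\qquad \bar z_k=\Big\lceil\frac{L_k}{N-1}\Big\rceil .
\end{align}
The recursion \eqref{eq:Phi} can be written as $\Phi_k=\phi_k(\Phi_{k+1})$, where
\begin{align}\label{eq:phi}
\phi_k(y)=L_k+\max\Big\{\frac yN,\ q_k+\frac{y-Nq_k}{r_k+1}\Big\}.
\end{align}

\begin{lemma}\label{lem:arith}
For all $k\leq K$, we have $z_{k+1}\leq z_k\leq\bar z_k$. If $k$ is critical, then $q_{k+1}=q_k$, $r_k\geq r_{k+1}\geq1$, and $z_k=\bar z_k=z_{k+1}=q_k+1$.
\end{lemma}

\begin{proof}
The function $\phi_k$ is increasing, has slope at most $1$, and fixes the point $L_k+\bar z_k$. These points do not increase with $k$. Backward induction therefore gives $\Phi_{k+1}\leq\Phi_k\leq L_k+\bar z_k\leq N\bar z_k$, which proves the first claim. If $k$ is critical, then $q_k<z_{k+1}\leq\bar z_{k+1}\leq\bar z_k\leq q_k+1$. Hence $\bar z_{k+1}=q_k+1$, so $(N-1)q_k<L_{k+1}\leq L_k$, and the second claim follows.
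\end{proof}

A \emph{row} is a sum of linear forms, one in the symbols of each message. We call these forms its \emph{components}. A query is a list of rows, and the positions in the list are \emph{slots}. A query has \emph{type} $(T_1,T_2,\dots)$ if, for every message $j$, the $W_j$-components are zero in the slots $a$ with $j\notin T_a$, and are linearly independent over the slots $a$ with $j\in T_a$. Slot $a$ is \emph{empty} if $T_a=\emptyset$.

We use two conventions, both of which are removed in Section~\ref{sec:assemble}. First, a fictitious message $W_0$, which is never desired, is present in every row. It stands in for the longer messages that have not been added yet. Second, every undesired message has as many symbols as we need, while $W_\theta$ has exactly $L_\theta$ symbols. To \emph{fill} a slot is to use one fresh symbol of each message present in it, including $W_0$.

\begin{definition}
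A \emph{design} for $[k,K]$ is a distribution $\mu_k$ on lists $(T_1,\dots,T_{z_k})$ of subsets of $[k,K]$ with the following properties.
\begin{enumerate}
\item[(D1)] At most one slot is empty, and there is an empty slot with probability $\delta_k$. Each message $j$ occurs only in the first $z_j$ slots.
\item[(D2)] For every $\theta\in[k,K]$ there is a random $N$-tuple of queries, called a \emph{solution}, whose rows span all symbols of $W_\theta$. Each query has $\bar z_k$ rows and has type
\[
(T_1\cup\{0\},\dots,T_{z_k}\cup\{0\},\{0\},\dots,\{0\}),
\]
where $(T_1,\dots,T_{z_k})$ has distribution $\mu_k$ at each database. The last $\bar z_k-z_k$ rows are called \emph{spare}.
\end{enumerate}
\end{definition}

For $k=K+1$, we take the list with no slots. The linear combinations that decode $W_\theta$ cancel the $W_0$-components. Decoding is therefore unaffected if we add to every row a copy of its $W_0$-component, written in the symbols of a new message.

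\subsection{Achievable Scheme 1: Non-Critical Indices}

Suppose that no index in $[i,h]$ is critical, and that either $h=K$ or $h+1$ is critical. In both cases $z_{h+1}=\bar z_{h+1}$. Given a design for $[h+1,K]$, we build one for $[i,K]$.

\begin{enumerate}
\item \textbf{Parameters:} For $k\in[i,h]$, let
\begin{align}
t_k=L_k-(N-1)z_{k+1},\qquad b_k=\lceil t_k/N\rceil,\qquad e_k=Nb_k-t_k.
\end{align}
Since $k$ is not critical, $z_{k+1}\leq q_k$, and so $t_k\geq0$. Also, $\Phi_k=L_k+z_{k+1}-\delta_{k+1}=N(z_{k+1}+b_k)-e_k-\delta_{k+1}$, where $0\leq e_k+\delta_{k+1}<N$. Therefore,
\begin{align}\label{eq:zrec}
z_k=z_{k+1}+b_k,\qquad \delta_k=\frac{e_k+\delta_{k+1}}{N}.
\end{align}

\item \textbf{Groups:} At \emph{level} $k$, create $b_k$ groups, each with $N$ positions labeled by $\Z_N$. For each label $1,\dots,e_k$, declare the position with this label to be a \emph{hole} in exactly one group. Spread the holes over $\min\{b_k,e_k\}$ groups, and mark one hole in each of these groups. The other $t_k$ positions at level $k$ are \emph{nodes}. A group without holes is \emph{full}. The number of full groups at level $k$ is
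\begin{align}\label{eq:full}
(b_k-e_k)^+=\big(L_k-(N-1)z_k\big)^+\leq
\begin{cases} t_{k-1}, & k>i,\\ (N-1)(\bar z_i-z_i), & k=i.\end{cases}
\end{align}

\item \textbf{Forest:} For $k>i$, give the full groups at level $k$ distinct \emph{parents} among the nodes at level $k-1$. This is possible by \eqref{eq:full}. A group without a parent is a \emph{root}. By following parents, each node $v$ at level $k$ determines a \emph{path} of nodes $v_m,\dots,v_k=v$, where $v_j$ is at level $j$ and $v_m$ lies in a root.

\item \textbf{Types:} Draw $T$ from $\mu_{h+1}$, and independently draw uniform digits $S_i,\dots,S_h\in\Z_N$. For $m\in[i,h+1]$ and $\xi\in\Z_N$, let
\begin{align}
B_m(\xi)=\{j\in[i,m-1]: S'_j\neq S'_{j+1}\},\qquad (S'_i,\dots,S'_m)=(S_i,\dots,S_{m-1},\xi).
\end{align}
Each old slot $a\leq z_{h+1}$ receives the set $T_a\cup B_{h+1}(0)$. Append one slot for each group, in decreasing order of level. For a group at level $k$, we say that the database \emph{holds} the position labeled $S_k$. If this position is a hole, the slot receives the set $B_k(0)$. If it is a node whose path has labels $\lambda_m,\dots,\lambda_k$, the slot receives the set
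\begin{align}\label{eq:type}
\{k\}\cup\{j\in[m,k-1]:\lambda_j-S_j\neq\lambda_{j+1}-S_{j+1}\}\cup B_m(S_m-o).
\end{align}
Here $o$ is the label of the marked hole in the root. If the root is full, then $m=i$ and the last set is empty. This defines $\mu_i$.
\end{enumerate}

\subsubsection{Download of Scheme 1}

By \eqref{eq:zrec}, there are $z_i$ slots, and message $j$ occurs only in the first $z_j$. An old slot is empty exactly when it was empty in $T$ and all digits are zero. The slot of a group at level $k$ is empty exactly when $S_i=\dots=S_{k-1}=0$ and $S_k$ labels a hole of that group. Hole labels are nonzero and are distinct within a level, so these events are disjoint. By \eqref{eq:zrec}, their total probability is
\begin{align}
\sum_{k=i}^h\frac{e_k}{N^{k-i+1}}+\frac{\delta_{h+1}}{N^{h-i+1}}=\delta_i.
\end{align}
This proves (D1).

\subsubsection{Correctness of Scheme 1}

Let $\theta>h$. Take a solution of the old design, which has no spare rows, and use the same digits at all databases. For each $j\in B_{h+1}(0)$, add to every old row a copy of its $W_0$-component in the symbols of $W_j$. Fill all other slots. The old rows still decode $W_\theta$.

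Now let $\theta\in[i,h]$. Use the same $T$ at all databases. Independently, draw uniform digits $X_i,\dots,X_h$, and give database $n$ the digits
\begin{align}\label{eq:shift}
S_j^{(n)}=\begin{cases}X_j+n,& j\leq\theta,\\ X_j,& j>\theta.\end{cases}
\end{align}
At each database these digits are uniform and independent, so its type has the required distribution. It remains to choose the rows.

\emph{Old slots and groups at levels greater than $\theta$.} There are $z_{\theta+1}$ such slots. In each of these groups, all databases hold the same position. The digits $S_j^{(n)}$ with $j>\theta$ do not depend on $n$, and neither do the differences $S_j^{(n)}-S_{j+1}^{(n)}$ with $j\neq\theta$. The digit $S_\theta^{(n)}$ takes every value once. Hence, in each such slot, the $N$ sets agree outside $\theta$, and exactly one of them omits $\theta$. Use the same fresh undesired symbols in all $N$ rows, and add a different fresh symbol of $W_\theta$ to each of the $N-1$ rows that require one. Subtraction recovers these $N-1$ symbols.

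\emph{Groups at levels at most $\theta$, and spare rows.} Fill all these slots separately at each database, except those that correspond to nodes at level $\theta$. For $j\leq\theta$, a position with label $\lambda$ at level $j$ is held only by database $\lambda-X_j$. So the middle set in \eqref{eq:type} consists of those $j$ for which $v_j$ and $v_{j+1}$ have different holders. The last set in \eqref{eq:type} is the same at all databases, and it is the set assigned to the marked hole of the root, if there is one.

Let $v$ be a node at level $\theta$, held by database $n$. We choose a \emph{helper} row for $v$ as follows.
\begin{itemize}
\item If some node on the path of $v$ is held by another database, take the row of the last such node.
\item Otherwise, if the root has a hole, take the row of its marked hole. This row is at another database, because $n$ holds the node $v_m$ of that group.
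\item Otherwise, the root is a full group at level $i$. Take a spare row of another database. By \eqref{eq:full}, database $n$ can use different spare rows for different roots.
\end{itemize}
In each case, the helper is a filled row of another database, and its set of messages is that of $v$ with $\theta$ removed. Let the row of $v$ be its helper plus a fresh symbol of $W_\theta$. Subtraction recovers this symbol.

For a fixed database $n$, the helper determines $v$. Indeed, the rest of the path is held by $n$, each node is the parent of at most one group, and $n$ holds one position of each group. Thus no symbol occurs twice in one query, and every query has the prescribed type. The user recovers $(N-1)z_{\theta+1}+t_\theta=L_\theta$ symbols. This proves (D2).

\subsubsection{Example 1: $N=3$, $K=3$, $(L_1,L_2,L_3)=(5,5,3)$}

Here $\Phi=\Delta=7$ and $(t_1,t_2,t_3)=(1,3,3)$. There is one group at each level, and we choose the nodes labeled $0$ as parents. Table~\ref{tab:ex} shows the queries for the realization $X=(0,1,0)$, with $W_0$ suppressed. Every realization downloads $7$ symbols. In comparison, consider applying \cite{sjlen} separately to three symbols of all three messages and to the remaining two symbols of $W_1$ and $W_2$. This costs $5+3=8$ symbols. Padding to multiples of $N^K$, as the deterministic scheme of \cite{vbu} assumes, costs $39$.

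\begin{table}[ht]
\centering
\begin{tabular}{|c|c|c|c|c|}
\hline
Desired & Level & Database 0 & Database 1 & Database 2\\
\hline
      & 3 & $a_1+b_2+c_1$ & $b_2+c_1$ & $a_2+b_2+c_1$\\
$W_1$ & 2 & $b_1$ & $a_3+b_1$ & $a_4+b_1$\\
      & 1 & $a_5$ & & \\
\hline
      & 3 & $a_2+b_1+c_1$ & $a_2+b_2+c_1$ & $a_2+c_1$\\
$W_2$ & 2 & $b_3$ & $a_1+b_4$ & $a_1+b_5$\\
      & 1 & $a_1$ & & \\
\hline
      & 3 & $a_3+b_3+c_1$ & $a_3+b_3+c_2$ & $a_1+c_3$\\
$W_3$ & 2 & $b_1$ & $a_2+b_2$ & $a_3+b_3$\\
      & 1 & $a_1$ & & \\
\hline
\end{tabular}
\caption{One realization of Scheme 1. The letters $a,b,c$ denote symbols of $W_1,W_2,W_3$.}
\label{tab:ex}
\end{table}

\subsection{Achievable Scheme 2: Critical Indices}

Suppose that $i<h$, that the indices $i,\dots,h-1$ are critical, and that $h$ is not. By Lemma~\ref{lem:arith}, the quotients $q_i,\dots,q_h$ have a common value $q$, and $z_i=\dots=z_h=\bar z_i=q+1$. Moreover, $r_i\geq\dots\geq r_h\geq1$, so $N\geq3$. Assume also that
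\begin{align}\label{eq:drop}
L_{h+1}\leq(N-1)q.
\end{align}
Then $z_{h+1}\leq\bar z_{h+1}\leq q$. Given a design for $[h+1,K]$, we build one for $[i,K]$.

\begin{enumerate}
\item \textbf{Free slots:} Draw $T$ from $\mu_{h+1}$, and extend it with empty slots to length $q+1$. List all its empty slots as $a_0=q+1$ and $a_1<\dots<a_\beta\leq q$. By (D1), $\E[\beta]=q-\Phi_{h+1}/N$, and $\beta\leq\lceil\E[\beta]\rceil$ always. Since $h$ is not critical and $h-1$ is,
\begin{align}\label{eq:beta}
\Phi_h=Nq+r_h-\E[\beta]>Nq.
\end{align}
Consequently, $\beta\leq r_h$ always.

\item \textbf{Digits:} Independently of $T$, draw $J\in[i-1,h]$ with
\begin{align}\label{eq:J}
P(J\geq k)=\frac{r_k+1}{N},\qquad k\in[i,h].
\end{align}
For $i\leq k\leq J$, draw $Y_k$ independently and uniformly from $[0,r_k]$. For $J<k\leq h$, set $Y_k=0$.

\item \textbf{Types:} If $Y_k\leq\beta$, add message $k$ to every slot except $a_{Y_k}$. If $Y_k>\beta$, add it to every slot. This defines $\mu_i$.

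\item \textbf{Rows:} Given independent forms $f_1,\dots,f_q$ in $W_k$, define the $W_k$-components of the rows $y_1,\dots,y_{q+1}$ by
\begin{align}\label{eq:rule}
c_{q+1}=\begin{cases}0,&Y_k=0,\\ -f_{a_{Y_k}},&1\leq Y_k\leq\beta,\\ f_{q+1},&Y_k>\beta,\end{cases}
\qquad c_a=f_a+c_{q+1}\quad(a\leq q).
\end{align}
Here $f_{q+1}$ is a further independent form, needed only in the last case. For $W_0$, always use the last case. These components have the prescribed type, and the $W_k$-component of $y_a-y_{q+1}$ is $f_a$ regardless of the digit. The messages in $[h+1,K]$ do not occur in $y_{q+1}$.
\end{enumerate}

\subsubsection{Download of Scheme 2}

There is an empty slot exactly when $Y_i=\dots=Y_h\leq\beta$, and it is then unique. Let $w_j=NP(J=j)$ and $\pi_j=\prod_{k=i}^j(r_k+1)^{-1}$, with $\pi_{i-1}=1$. If $J<h$, the common digit must be $0$. If $J=h$, it has $\beta+1$ possible values. Since $w_h=r_h+1$,
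\begin{align}\label{eq:empty}
N\,P(\text{some slot is empty})=\sum_{j=i-1}^{h-1}w_j\pi_j+(\E[\beta]+1)\pi_{h-1}.
\end{align}
Put $\gamma_k=Nq+r_k+1-\Phi_k$. By \eqref{eq:beta}, $\gamma_h=\E[\beta]+1$. For $k\in[i,h-1]$, we have $w_k=r_k-r_{k+1}$, and \eqref{eq:Phi} gives $\gamma_k=(w_k+\gamma_{k+1})/(r_k+1)$. Hence the right side of \eqref{eq:empty} equals
\begin{align}
w_{i-1}+\gamma_i=(N-r_i-1)+\gamma_i=N(q+1)-\Phi_i=N\delta_i.
\end{align}
This proves (D1).

\subsubsection{Correctness of Scheme 2}

Let $\theta>h$. Take a solution of the old design, and extend each query to $q$ rows with fresh symbols of $W_0$. Keep the components of the messages in $[h+1,K]$. Draw $(J,Y)$ independently for each database. For every $k\in\{0\}\cup[i,h]$, apply \eqref{eq:rule}, where $f_a$ is a copy of the old $W_0$-component of row $a$ and $f_{q+1}$ is fresh. The differences $y_a-y_{q+1}$ are the old rows plus copies of their $W_0$-components, so they decode $W_\theta$.

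Now let $\theta\in[i,h]$. All databases use the same $T$, and the same fresh symbols of the messages in $[h+1,K]$. Choose a uniformly random set of $r_\theta+1$ databases, called the \emph{core}. The core shares one draw of $J$ and $(Y_k)_{k\neq\theta}$, conditioned on $J\geq\theta$. Its members receive the values $Y_\theta=0,\dots,r_\theta$ in a uniformly random order. For every other database, draw $(J,Y)$ conditioned on $J<\theta$. By \eqref{eq:J}, the type at each database has the required distribution.

For $k\in\{0\}\cup[i,h]$ with $k\neq\theta$, all databases use the same fresh symbols $f_1,\dots,f_{q+1}$ in \eqref{eq:rule}. For $k=\theta$, database $n$ uses forms $g_{n,a}$, which we choose below. Its differences are then
\begin{align}
y_a-y_{q+1}=I_a+g_{n,a},\qquad a\leq q,
\end{align}
where the interference $I_a$ does not depend on $n$.

The last rows of the core also have a common interference, and the member with $Y_\theta=0$ returns it alone. The user therefore learns the $W_\theta$-component of every last row in the core. The desired symbols are placed and recovered as follows.
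\begin{itemize}
\item For each of the $r_\theta-\beta$ core members with $Y_\theta>\beta$, let $g_{n,q+1}$ be a fresh symbol. It is recovered from the last row.
\item For $a=a_j$ with $j\in[1,\beta]$, let the $g_{n,a}$ be $N$ fresh symbols. Since $\beta\leq r_\theta$, some core member has $Y_\theta=j$. Its last row reveals its $g_{n,a}$. This gives $I_a$, and hence all $N$ symbols.
\item For each of the other $q-\beta$ slots $a\leq q$, take fresh symbols $d_1,\dots,d_{N-1}$, and let the $N$ forms $g_{n,a}$ be $d_1,\dots,d_{N-1},d_1-d_2$. The first two differences give $d_1-d_2$. The last one then gives $I_a$, and hence all $N-1$ symbols.
\end{itemize}
The forms at each database are independent, because they are nonzero and involve disjoint sets of symbols. The user recovers
\begin{align}
(r_\theta-\beta)+N\beta+(N-1)(q-\beta)=L_\theta
\end{align}
symbols. This proves (D2).

\subsubsection{Example 2: $N=4$, $K=2$, $L_1=L_2=5$}

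Here $q=\beta=1$ and $r_1=r_2=2$. Write $a_j$ and $b_j$ for the symbols of $W_1$ and $W_2$, and let $W_1$ be desired. The differences $y_1-y_2$ at the four databases are $a_1+b_1,\dots,a_4+b_1$. Suppose that the first three databases form the core, with $Y_1=0,1,2$. Their last rows are
\begin{align}
I,\qquad I-a_2,\qquad I+a_5,
\end{align}
where $I$ is uniform on $\{0,-b_1,b_2\}$. The last row of the fourth database is zero. If $I=0$, the first database has $y_2=0$. If $I=-b_1$, the second database has $y_1=0$. The download is thus $6$, $6$ or $7$, with mean $\Phi=19/3$. This is optimal, although $\Delta=25/4$ is smaller.

\subsection{The Combined Scheme and Proof of Privacy}\label{sec:assemble}

Let the length vector be regular. Each maximal run $[i,h-1]$ of critical indices gives a block $[i,h]$. These blocks are disjoint and satisfy \eqref{eq:drop}, by regularity if $h<K$ and trivially if $h=K$. Every maximal interval of the remaining indices either ends at $K$ or is followed by a critical index. We can therefore apply Schemes 1 and 2 from the last block to the first, and obtain a design for $[1,K]$. To retrieve $W_\theta$, the user draws a solution and sets $W_0=0$.

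\emph{Restoring the true lengths.} Fix $j\neq\theta$. We map the forms in $W_j$ linearly to forms in $L_j$ symbols, keeping the nonzero components at each database independent. Any linear map preserves the cancellation of $W_j$ in decoding.

Suppose first that $z_j\geq2$. Since $z_j\leq\bar z_j$,
\begin{align}
L_j\geq(N-1)(z_j-1)+1\geq z_j+N-2.
\end{align}
By (D1), the $W_j$-components at each database span a subspace of dimension at most $z_j$. The union of these $N$ subspaces has fewer than $Ns^{z_j}\leq s^{z_j+N-1}$ elements. As long as the space of forms has dimension greater than $L_j$, it therefore contains a vector outside this union. The quotient by that vector is injective on each of the $N$ subspaces. We repeat this until the dimension is at most $L_j$.

Suppose next that $z_j=1$. An undesired component that is neither zero nor a single symbol originates only in Scheme 2 with $q\geq1$. Such components are used only for $W_0$, for the messages of that block, and for messages added later. These messages have $z_k\geq q+1\geq2$. So every nonzero $W_j$-component is a single symbol, and each database has at most one. We map all of them to the first symbol of $W_j$.

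\emph{Privacy.} The user draws independent, uniform, invertible matrices $G_j\in\F_s^{L_j\times L_j}$ and applies the forms to $G_jW_j$ in place of $W_j$, a device used in \cite{sjcol}. Invertible matrices act transitively on lists of independent forms of a given size. Hence, given the solution, the query sent to database $n$ is uniform among all queries of its type. The type has distribution $\mu_1$ for every $\theta$, so the scheme is private. The user decodes $G_\theta W_\theta$, and thus $W_\theta$.

\emph{Rate.} Empty slots are not transmitted, so $\E[D]=N(z_1-\delta_1)=\Phi$. This proves achievability in Theorem~\ref{thm:avg}.

\subsection{Fixed Answer Lengths}

We now prove achievability in Theorem~\ref{thm:wc}. As in the equal-length argument of \cite{sjlen}, we split the messages into a part that is served without loss and a remainder.

\emph{Integer $\Delta$.} In this case we also allow lengths equal to zero. Such messages occur in no slot, and the arguments above are unchanged. If $\Delta$ is an integer, then $\Delta_{k+1}=N(\Delta_k-L_k)$ is a multiple of $N$ for each $k\geq1$. Also $\Delta_{k+1}/N\leq L_k/(N-1)$, so $\Delta_{k+1}/N\leq q_k$ and no index is critical. We use Scheme 1 with $[i,h]=[1,K]$. For $k\geq2$, we have $\delta_k=e_k=0$. A database thus has an empty slot exactly when $S_1\in\{1,\dots,e_1\}$.

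Now fix $X_1=0$ in \eqref{eq:shift}. For every $\theta$, database $n$ has $S_1=n$, and its other digits are uniform and independent. Privacy is therefore preserved. Databases $1,\dots,e_1$ always send $z_1-1$ symbols and the others always send $z_1$. The total is $Nz_1-e_1=\Delta$.

\emph{General $\Delta$.} For $c\in[1,L_1]$, let $\kappa_c$ be the number of messages of length at least $c$, and let $\omega_c=N^{1-\kappa_c}$. The $c$th symbols of the messages together contribute $(N-\omega_c)/(N-1)$ to $\Delta$. Put $\Omega(m)=\sum_{c>m}\omega_c$.

The weights $\omega_c$ are non-decreasing powers of $N$ and are at most $1$. Hence both $\Omega(c)$ and $1$ are integer multiples of $\omega_c$, and the step from $\Omega(c)$ to $\Omega(c-1)=\Omega(c)+\omega_c$ cannot jump over an integer. Since $\Omega(L_1)=0$, there is an $m\in[0,L_1]$ with $\Omega(m)=\lfloor\Omega(0)\rfloor$.

Remove the first $m$ symbols of every message, leaving the lengths $(L_k-m)^+$. The value of $\Delta$ for these lengths is
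\begin{align}
\Delta'=\frac{N(L_1-m)-\Omega(m)}{N-1}.
\end{align}
Both $(N-1)\Delta'$ and $N^{K-1}\Delta'$ are integers, so $\Delta'$ is an integer. This part is served with download $\Delta'$ by the previous case.

For the removed symbols, we use the standard scheme with one extra symbol \cite{srr}, in the form given in \cite{tsc}. Split $[1,m]$ into $\lceil m/(N-1)\rceil$ batches of size at most $N-1$. For a batch of size $b$, draw $Z$ uniformly from $\Z_{b+1}^K$. Database $n\in[0,b]$ receives the vector $Z^{(n)}$ obtained by adding $n$ to coordinate $\theta$. It returns the sum over $k$ of the $Z_k^{(n)}$th symbol of $W_k$ in the batch, where symbol $0$ and missing symbols count as zero. Each query is uniform, and subtraction recovers the desired batch. All parts use independent randomness.

The batches cost $m+\lceil m/(N-1)\rceil=\lceil Nm/(N-1)\rceil$ symbols. With $\varepsilon=\Omega(0)-\Omega(m)\in[0,1)$,
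\begin{align}
\lceil\Delta\rceil=\Delta'+\Big\lceil\frac{Nm-\varepsilon}{N-1}\Big\rceil=\Delta'+\Big\lceil\frac{Nm}{N-1}\Big\rceil,
\end{align}
where the last step holds because $Nm$ is an integer and $\varepsilon<1$. The total download is thus $\lceil\Delta\rceil$.

\section{Converse Proof}\label{sec:conv}

\subsection{The Lower Bound}

Consider any scheme. For a query $u$ of database $n$ and $k\in[1,K+1]$, define
\begin{align}
\eta_{n,k}(u)=H\big(A_n(u)\mid W_1,\dots,W_{k-1}\big),\qquad x_{n,k}(u)=\lceil\eta_{n,k}(u)\rceil .
\end{align}
Since $\ell_n(u)$ is an integer,
\begin{align}\label{eq:mono}
\ell_n(u)\geq x_{n,1}(u)\geq\dots\geq x_{n,K+1}(u)=0.
\end{align}

Fix a tuple $(u_n)_n$ of queries that has positive probability when $W_k$ is desired, and let $A=(A_n(u_n))_n$. We suppress the arguments $u_n$. The queries are independent of the messages, so correctness implies that $W_k$ is a function of $A$. Therefore,
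\begin{align}
\sum_n\eta_{n,k}&\geq H(A\mid W_1,\dots,W_{k-1})\\
&=L_k+H(A\mid W_1,\dots,W_k)\\
&\geq L_k+\max_n\eta_{n,k+1}.\label{eq:real}
\end{align}
Let $\sigma_j=\sum_nx_{n,j}$. By \eqref{eq:real}, the integer $\sigma_k-L_k$ is at least each $\eta_{n,k+1}$, and so it is at least each $x_{n,k+1}$. Together with \eqref{eq:mono}, this gives
\begin{align}\label{eq:int}
\sigma_k\geq L_k+\max_nx_{n,k+1}\geq L_k+\Big\lceil\frac{\sigma_{k+1}}{N}\Big\rceil,\qquad \sigma_k\geq\sigma_{k+1}.
\end{align}

We deduce two linear inequalities:
\begin{align}
\sigma_k&\geq L_k+\frac{\sigma_{k+1}}{N},\label{eq:lin1}\\
\sigma_k&\geq L_k+q_k+\frac{\sigma_{k+1}-Nq_k}{r_k+1}.\label{eq:lin2}
\end{align}
The first is immediate. For the second, put $d=\sigma_{k+1}-Nq_k$. If $d\leq0$, then \eqref{eq:lin2} follows from \eqref{eq:lin1}, since $r_k+1<N$. If $0<d\leq r_k+1$, then \eqref{eq:int} gives $\sigma_k\geq L_k+q_k+1$, which suffices. If $d>r_k+1$, then
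\begin{align}
\sigma_k\geq\sigma_{k+1}=L_k+q_k+1+(d-r_k-1)\geq L_k+q_k+\frac{d}{r_k+1}.
\end{align}

Each term of $\sigma_j$ depends on the query of only one database. By privacy, $\rho_j=\E[\sigma_j]$ is the same for every desired message. Averaging \eqref{eq:lin1} and \eqref{eq:lin2} with $W_k$ desired gives
\begin{align}
\rho_k\geq\phi_k(\rho_{k+1}).
\end{align}
Since $\rho_{K+1}=0$ and each $\phi_k$ is increasing, $\rho_k\geq\Phi_k$ for all $k$. Hence $\E[D]\geq\rho_1\geq\Phi$, which is part 1 of Theorem~\ref{thm:avg}. The largest value of $D$ is an integer that is at least $\E[D]\geq\Delta$. This completes the proof of Theorem~\ref{thm:wc}.

\subsection{Proof of Proposition~\ref{prop:nontight}}\label{sec:nontight}

We first show that the infimum $\Davg$ is attained. Replace each query by the partition of the message space that its answer induces, and let the database name the part with the fewest possible symbols. This preserves privacy and correctness and does not increase the download. There are finitely many partitions, so the distributions of the resulting schemes form a compact polytope.

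Suppose now that a scheme has $\E[D]=\Phi$. Here $q_k=2$, $r_k=1$, $\Phi_K=5$ and $\Phi_{K-1}=20/3$, so the critical indices are $1,\dots,K-2$. Each $\phi_k$ is strictly increasing, so $\rho_k=\Phi_k$ for all $k$, and $\ell_n=x_{n,1}$ for every query that is used. For every tuple used to retrieve $W_k$, equality holds in \eqref{eq:lin1} if $k\geq K-1$, and in \eqref{eq:lin2} if $k\leq K-2$. Since the lengths are equal, this is true for every ordering of the messages.

For a used query with answer $A$, and a set $U$ of messages, write $\eta(U)=H(A\mid (W_j)_{j\notin U})$. Comparing equality in \eqref{eq:lin1} with \eqref{eq:real}, first for $k=K$ and then for $k=K-1$, shows that $\eta(U)$ is an integer whenever $|U|\leq2$. The case analysis for \eqref{eq:lin2} shows that equality there requires $(\sigma_k,\sigma_{k+1})=(7,6)$ or $(8,8)$. By \eqref{eq:int}, the numbers $x_{n,k+1}$ are then $2,2,2$ or $3,3,2$, respectively. Taking $k=K-2$ gives $\eta(U)\geq2$ whenever $|U|=2$. Taking $k=1$ and using \eqref{eq:mono} shows that every answer has at most $3$ symbols.

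Call message $j$ \emph{light} for a query if $\eta(\{j\})\leq1$. The expectations of $\eta(\{j\})$ at the three databases sum to $\rho_K=5$. So the three probabilities that $j$ is light sum to at least $1/2$, and some used query has at least $K/6$ light messages. Fix this query. For two light messages $j$ and $j'$,
\begin{align}
0\leq I\big(W_j;W_{j'}\mid A,(W_l)_{l\neq j,j'}\big)=\eta(\{j\})+\eta(\{j'\})-\eta(\{j,j'\})\leq0.
\end{align}
Hence $\eta(\{j\})=1$. Moreover, once the other messages are fixed, every level set of $A$ is a product set in $(W_j,W_{j'})$.

Call $j$ \emph{sensitive} at a realization $w$ of the messages if changing $w_j$ alone can change $A$. By the product property, two different light messages cannot change $A(w)$ to the same new value. So at most $s^3-1$ light messages are sensitive at any $w$. On the other hand, each light $j$ satisfies $1=\eta(\{j\})\leq3P(j\text{ is sensitive})$. Taking expectations gives $K/18\leq s^3-1$, a contradiction. \qed

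\section{Conclusion and Discussion}

We studied semantic PIR from non-colluding databases at given finite lengths, with answers consisting of whole symbols. The optimal worst-case download is $\lceil\Delta\rceil$ for every length vector. The optimal expected download equals $\Delta$ exactly under condition \eqref{eq:cond}. It is always at least $\Phi$, and it equals $\Phi$ for every regular vector. The converse applies to nonlinear schemes, while the matching schemes are linear over any finite field.

The exact expected download for irregular vectors remains open. It lies between $\Phi$ and $\lceil\Delta\rceil$, and Proposition~\ref{prop:nontight} shows that a complete answer needs a stronger converse. Our results also do not cover colluding databases, since the digit shifts in our schemes are hidden only from individual databases.

\end{document}
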